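# A short proof of weak and strong stationarity in generalized bilevel programming and bilevel optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** Mehlitz and Wachsmuth studied smooth bilevel programs in reflexive Banach spaces whose lower level is convex and regular. They showed that local minimizers are weakly stationary under a qualification condition of Robinson type and strongly stationary under a surjectivity condition. We obtain both assertions, and their counterparts for mathematical programs with complementarity constraints (MPCCs), from one lemma with a freely chosen cone. Only the classical Lagrange multiplier rule and the bipolar theorem are used. The argument allows a weaker surjectivity condition. As a result, their strong stationarity theorem for bilevel control of linear systems with a convex quadratic lower level, valid under a rank and a controllability assumption, becomes a corollary.

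**Keywords** Bilevel Programming · Complementarity Constraints · Banach Spaces · Stationarity · Bilevel Optimal Control

**Mathematics Subject Classification** 46N10 · 49K15 · 90C33 · 90C48

## 1 Introduction

Replacing a convex lower level problem by its Karush-Kuhn-Tucker (KKT) conditions turns a bilevel program into an MPCC. Robinson's constraint qualification fails for such problems, so they require their own stationarity concepts, cf. [6, 8] in finite dimensions and [10] in Banach spaces. Mehlitz and Wachsmuth [7] gave conditions under which these concepts are necessary for local optimality in MPCCs, in bilevel programs, and in a bilevel optimal control problem.

Their proofs follow three separate routes. Weak stationarity is obtained from the tightened nonlinear problem, whose polar and radial cones have to be computed [7, Lemmas 2.1, 2.2, 3.2 and Theorem 3.1]. Strong stationarity is imported from [10, Proposition 5.2]. The control problem is treated by a second reformulation, explicit calculation of adjoint operators in Sobolev spaces, and a translation back to the bilevel setting [7, Lemmas 5.1–5.4 and Appendix].

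We replace all three by one observation. If $A$ is a convex subcone of the cone $C$ which induces the complementarity constraint, then every pair in $A\times(C-A)^\circ$ is complementary. Restricting the MPCC to this convex set gives an ordinary program, and the multiplier of its last constraint lies in $\operatorname{cl}(C-A)$. The largest admissible $A$ yields weak stationarity. Comparing it with the smallest one, a ray, yields strong stationarity. Moreover, $(C-A)^\circ$ always contains the annihilator $C^\perp$, so surjectivity is needed only modulo this subspace. In the control problem, this subspace contains the lower level adjoint state, and it only remains to solve one linear boundary value problem.

Several of the underlying ideas are known. Passing to convex pieces of the complementarity set and identifying their multipliers by uniqueness is the local decomposition technique of [6, 8]. Wachsmuth [10] carried it over to Banach spaces in order to prove strong stationarity, and his argument is the closest predecessor of ours. In finite dimensions, one-sided sign conditions appear in [3], pairs of convex subcones in [1], and surjectivity modulo a subspace in [4]; see also [5] for an elementary treatment of M-stationarity. Our contribution is to run this technique on a single family of auxiliary problems, which removes the tightened problem with its cone calculus and covers the control problem as well. No result of [7] or [10] is used in the proofs.

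Section 2 fixes the notation. Sections 3, 4, and 5 treat MPCCs, bilevel programs, and the control problem, respectively. Our Theorems 3.1, 4.1, and 5.1 contain the equally numbered theorems of [7].

## 2 Notation and preliminary results

All spaces are real reflexive Banach spaces, identified with their biduals, and all cones contain $0$. The polar cone $S^\circ$ and the annihilator $S^\perp$ of a set $S$ consist of the continuous linear functionals which are nonpositive and zero on $S$, respectively. For a closed, convex set $S$, a point $s\in S$, and a functional $s^*$, we write

$$
\mathcal R_S(s):=\{e\mid s+te\in S\text{ for some }t>0\},\qquad
\mathcal T_S(s):=\operatorname{cl}\mathcal R_S(s),\qquad
\mathcal K_S(s,s^*):=\mathcal T_S(s)\cap (s^*)^\perp
$$

for the radial, tangent, and critical cone. By convexity, the radial cone of a finite product is the product of the radial cones.

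Let $C$ be a closed, convex cone and $A\subseteq C$ a convex cone. By definition, $(C-A)^\circ=C^\circ\cap A^\perp$. The bipolar theorem states that $P^{\circ\circ}=\operatorname{cl}P$ for every convex cone $P$. Hence,

$$
(C^\circ\cap A^\perp)^\circ=\operatorname{cl}(C-A). \tag{1}
$$

For $c\in C$ we have $\mathcal R_C(c)=C-\operatorname{cone}(c)$, so the choice $A=\operatorname{cone}(c)$ gives the familiar formulas

$$
\mathcal T_C(c)=\operatorname{cl}(C-\operatorname{cone}(c))=(C^\circ\cap c^\perp)^\circ,\qquad \mathcal T_C(c)^\circ=C^\circ\cap c^\perp. \tag{2}
$$

We use the classical multiplier rule, see [11, Theorem 3.1] or [2, Proposition 2.95 and Theorem 3.9].

**Lemma 2.1** *Let $h\colon U\to\mathbb R$ and $H\colon U\to V$ be continuously Fréchet differentiable, and let $S\subseteq V$ be closed and convex. Suppose that $\hat u$ is a local minimizer of $h$ subject to $H(u)\in S$ and that*

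$$
H'(\hat u)[U]-\mathcal R_S(H(\hat u))=V. \tag{3}
$$

*Then $h'(\hat u)+H'(\hat u)^*[\omega]=0$ for some $\omega\in\mathcal T_S(H(\hat u))^\circ$.*

This rule is also the starting point of [7]. It is the case $Z=\{0\}$ of Theorem 3.1 below, in which there is no complementarity constraint.

## 3 MPCCs in Banach spaces

### 3.1 The problem and its stationarity concepts

Consider the problem

$$
a(x)\to\min,\qquad b(x)\in K,\quad c(x)\in C,\quad d(x)\in C^\circ,\quad \langle c(x),d(x)\rangle=0. \tag{4}
$$

Here, $a\colon X\to\mathbb R$ and $H:=(b,c,d)\colon X\to V:=W\times Z\times Z^*$ are continuously Fréchet differentiable, $K\subseteq W$ is closed and convex, and $C\subseteq Z$ is a closed, convex cone. For a feasible point $\hat x$, we abbreviate $(\hat b,\hat c,\hat d):=H(\hat x)$.

**Definition 3.1** ([7, 10]) Consider the system

$$
a'(\hat x)+H'(\hat x)^*[\varrho,\nu,\mu]=0,\qquad \varrho\in\mathcal T_K(\hat b)^\circ,\qquad \langle\hat c,\nu\rangle=\langle\mu,\hat d\rangle=0. \tag{5}
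$$

1. The point $\hat x$ is *weakly stationary* if (5) has a solution with $\nu\in\operatorname{cl}(C^\circ-(C^\circ\cap\hat c^\perp))$ and $\mu\in\operatorname{cl}(C-(C\cap\hat d^\perp))$.
2. It is *strongly stationary* if (5) has a solution with $\nu\in\mathcal T_{C^\circ}(\hat d)$ and $\mu\in\mathcal T_C(\hat c)$.

### 3.2 Auxiliary problems and optimality conditions

**Lemma 3.1** *Let $\hat x$ be a local minimizer of (4). Choose a closed, convex cone $A$ with $\hat c\in A\subseteq C\cap\hat d^\perp$, and set $B:=C^\circ\cap A^\perp$, so that $\hat d\in B$. If*

$$
H'(\hat x)[X]-\mathcal R_K(\hat b)\times\mathcal R_A(\hat c)\times\mathcal R_B(\hat d)=V, \tag{6}
$$

*then (5) has a solution with $\nu\in A^\circ$ and $\mu\in\operatorname{cl}(C-A)$.*

*Proof* Every $x$ with $H(x)\in K\times A\times B$ is feasible for (4). Thus, $\hat x$ locally minimizes $a$ under this constraint. Lemma 2.1 and (2) provide a solution of (5) with $\nu\in A^\circ$ and $\mu\in B^\circ$. By (1), $B^\circ=\operatorname{cl}(C-A)$. $\square$

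**Theorem 3.1** *Let $\hat x$ be a local minimizer of (4).*

1. *The point $\hat x$ is weakly stationary if*
$$
H'(\hat x)[X]-\mathcal R_K(\hat b)\times\bigl(\mathcal R_C(\hat c)\cap(-\mathcal K_C(\hat c,\hat d))\bigr)\times\bigl(\mathcal R_{C^\circ}(\hat d)\cap(-\mathcal K_{C^\circ}(\hat d,\hat c))\bigr)=V. \tag{7}
$$
2. *It is strongly stationary if $H'(\hat x)$ is surjective or, more generally, if*
$$
H'(\hat x)[X]+\{0\}\times\{0\}\times C^\perp=V. \tag{8}
$$

*Proof* 1. Take $A=C\cap\hat d^\perp$. Formula (2), applied to $C^\circ$, gives $A^\circ=\mathcal T_{C^\circ}(\hat d)$. We compare the product cones in (7) and (6).

If $e$ lies in the second factor in (7), then $e\in\hat d^\perp$ and $\hat c+te\in C$ for some $t>0$. Hence, $\hat c+te\in A$. If $e$ lies in the third factor, then $\pm e\in\mathcal T_{C^\circ}(\hat d)=A^\circ$, so $e\in A^\perp$. Moreover, $\hat d+te\in C^\circ$ for some $t>0$. Hence, $\hat d+te\in B$.

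Thus, (7) implies (6), and Lemma 3.1 yields a solution of (5) with

$$
\mu\in\operatorname{cl}(C-(C\cap\hat d^\perp)),\qquad
\nu\in\mathcal T_{C^\circ}(\hat d)=\operatorname{cl}(C^\circ-\operatorname{cone}(\hat d))\subseteq\operatorname{cl}(C^\circ-(C^\circ\cap\hat c^\perp)).
$$

2. For every admissible $A$ we have $\hat d+C^\perp\subseteq B$, so (8) implies (6). Apply Lemma 3.1 with $A=C\cap\hat d^\perp$ and with $A=\operatorname{cone}(\hat c)$. By (2), we obtain two solutions of (5), the first with $\nu\in\mathcal T_{C^\circ}(\hat d)$ and the second with $\mu\in\mathcal T_C(\hat c)$.

Their difference vanishes on $H'(\hat x)[X]$ by (5). It also vanishes on $\{0\}\times\{0\}\times C^\perp$, since both $\mu$-components lie in $\operatorname{cl}(C-C)$. By (8), the two solutions coincide. $\square$

**Remark 3.1** The proof of the first assertion shows a little more. The multiplier $\nu$ already satisfies the condition required for strong stationarity, and $-\mathcal K_C(\hat c,\hat d)$ may be replaced in (7) by the larger set $\hat d^\perp$.

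## 4 Stationarity conditions for bilevel programming problems

We turn to the bilevel program

$$
F(x,y)\to\min_{x,y},\qquad G(x)\in K_u,\qquad y\in\Psi(x):=\operatorname*{Argmin}_{y'}\{f(x,y')\mid g(x,y')\in K_l\}. \tag{9}
$$

The cones $K_u\subseteq W$ and $K_l\subseteq Z$ are closed and convex. The mappings $F\colon X\times Y\to\mathbb R$ and $G\colon X\to W$ are continuously Fréchet differentiable, and $f\colon X\times Y\to\mathbb R$ and $g\colon X\times Y\to Z$ are twice continuously Fréchet differentiable. For every $x$, the function $f(x,\cdot)$ is convex and

$$
g(x,\sigma y+(1-\sigma)y')-\sigma g(x,y)-(1-\sigma)g(x,y')\in K_l\qquad\text{for all }y,y'\in Y,\ \sigma\in[0,1].
$$

Consequently, the Lagrangian $L(x,y,\ell):=f(x,y)+\langle g(x,y),\ell\rangle$ is convex in $y$ whenever $\ell\in K_l^\circ$.

Let $(\hat x,\hat y)$ be feasible and put $\hat g:=g(\hat x,\hat y)$. A *lower level multiplier* is an element $\lambda\in K_l^\circ\cap\hat g^\perp$ with $L'_y(\hat x,\hat y,\lambda)=0$. One exists if the lower level problem satisfies (3), as is assumed in [7]. Given $\lambda$, let

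$$
Q\colon X\times Y\to W\times Y^*\times Z
$$

be the derivative of $(x,y)\mapsto(G(x),L'_y(x,y,\lambda),g(x,y))$ at $(\hat x,\hat y)$. We write $g'_y$ for $g'_y(\hat x,\hat y)$.

**Definition 4.1** ([7]) Consider the following system for a lower level multiplier $\lambda$ and $(\alpha,\beta,\nu,\mu)\in K_u^\circ\times Y\times Z^*\times Z$:

$$
\begin{gathered}
F'(\hat x,\hat y)+Q^*[\alpha,\beta,\nu]=0,\qquad g'_y[\beta]+\mu=0,\\
\langle G(\hat x),\alpha\rangle=\langle\hat g,\nu\rangle=\langle\mu,\lambda\rangle=0.
\end{gathered}\tag{10}
$$

1. The point $(\hat x,\hat y)$ is *weakly stationary* if (10) has a solution with $\nu\in\operatorname{cl}(K_l^\circ-(K_l^\circ\cap\hat g^\perp))$ and $\mu\in\operatorname{cl}(K_l-(K_l\cap\lambda^\perp))$.
2. It is *strongly stationary* if (10) has a solution with $\nu\in\mathcal T_{K_l^\circ}(\lambda)$ and $\mu\in\mathcal T_{K_l}(\hat g)$.

**Theorem 4.1** *Let $(\hat x,\hat y)$ be a local minimizer of (9) with a lower level multiplier $\lambda$.*

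1. *The point $(\hat x,\hat y)$ is weakly stationary if*
$$
Q[X\times Y]-\mathcal R_{K_u}(G(\hat x))\times\{0\}\times\bigl(\mathcal R_{K_l}(\hat g)\cap(-\mathcal K_{K_l}(\hat g,\lambda))\bigr)=W\times Y^*\times Z. \tag{11}
$$
2. *It is strongly stationary if $Q$ is surjective or, more generally, if*
$$
Q[X\times Y]+\{0\}\times (g'_y)^*[K_l^\perp]\times\{0\}=W\times Y^*\times Z. \tag{12}
$$

*Proof* Consider (4) in the variables $(x,y,\ell)\in X\times Y\times Z^*$ with

$$
a=F,\quad b=(G,L'_y),\quad c=g,\quad d=\ell,\quad K=K_u\times\{0\},\quad C=K_l.
$$

If $(x,y,\ell)$ is feasible for this MPCC and $g(x,y')\in K_l$, convexity gives

$$
f(x,y')\ge L(x,y',\ell)\ge L(x,y,\ell)=f(x,y).
$$

Hence, $y\in\Psi(x)$. It follows that $(\hat x,\hat y,\lambda)$ is a local minimizer of the MPCC. At this point,

$$
H'[h,\ell]=\bigl(Q[h]+(0,(g'_y)^*[\ell],0),\ \ell\bigr),\qquad h\in X\times Y,\ \ell\in Z^*,
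$$

so (5) becomes (10). It remains to check the hypotheses of Theorem 3.1.

Fix $p\in W\times Y^*\times Z$ and $\ell\in Z^*$, and put $p':=p-(0,(g'_y)^*[\ell],0)$. Under (11), write $p'=Q[h]-k$ with $k$ in the product cone appearing there. Then $(p,\ell)=H'[h,\ell]-(k,0)$, which proves (7). Under (12), write $p'=Q[h]+(0,(g'_y)^*[e],0)$ with $e\in K_l^\perp$. Then $(p,\ell)=H'[h,\ell+e]-(0,e)$, which proves (8). $\square$

## 5 An application in bilevel optimal control

All function spaces are taken over $(0,T)$. We write $L_2^n$ for the square integrable functions with values in $\mathbb R^n$, and $W_{1,2}^n$ for the absolutely continuous ones with derivative in $L_2^n$. The leader chooses $(x,u)\in X:=W_{1,2}^n\times L_2^k$, and the follower chooses $(y,v)\in Y:=W_{1,2}^m\times L_2^l$. The control problem of [7] is (9) with

$$
\begin{aligned}
G(x,u)&=\bigl(x(0)-x_0,\ \dot x-C_xx-C_uu\bigr),\\
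f(x,u,y,v)&=\tfrac12y(T)^\top R_0y(T)+\tfrac12\int_0^T\bigl[y^\top(R_yy+2Px)+v^\top R_vv\bigr]\,dt,\\
g(x,u,y,v)&=\bigl(y(0)-y_0,\ \dot y-A_xx-B_yy-A_uu-B_vv,\ D_uu+D_vv-\delta\bigr).
\end{aligned}\tag{13}
$$

The image spaces and cones are

$$
W=\mathbb R^n\times L_2^n,\quad Z=\mathbb R^m\times L_2^m\times L_2^r,\quad K_u=\{0\},\quad K_l=\{(0,0,s)\mid s\le0\text{ a.e.}\}.
$$

The initial states $x_0,y_0$ and the function $\delta\in L_2^r$ are given, and all matrices are constant. The matrices $R_0,R_y,R_v$ are symmetric and positive semidefinite, and $D_v$ has full row rank $r$. In [7], the objective is a Bolza functional

$$
F=F_0(x(T),y(T))+\int_0^TF_1(t,x,y,u,v)\,dt.
$$

For the theorem we only need that $F$ is continuously Fréchet differentiable on $X\times Y$. Partial derivatives with respect to $(y,v)$ are denoted by $f'_Y$ and $g'_Y$.

As in [7], set

$$
\hat A:=\begin{pmatrix}C_x&0&0\\A_x&B_y&0\\P&R_y&-B_y^\top\end{pmatrix},\quad
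\hat B:=\begin{pmatrix}C_u&0\\A_u&B_v\\0&0\end{pmatrix},\quad
\hat C:=\begin{pmatrix}0&0&B_v^\top\\0&0&0\end{pmatrix},\quad
\hat D:=\begin{pmatrix}0&-R_v\\D_u&D_v\end{pmatrix},
$$

and $\hat H:=\begin{pmatrix}0&R_0&I\end{pmatrix}$. If $\hat D$ has full row rank, let $\hat D^\dagger:=\hat D^\top(\hat D\hat D^\top)^{-1}$, and let the columns of $\hat Y$ form a basis of $\ker\hat D$. We consider the linear control system

$$
\dot z=(\hat A-\hat B\hat D^\dagger\hat C)z+\hat B\hat Y\omega,\qquad z\in W_{1,2}^{n+2m},\quad \omega\in L_2^{k-r}. \tag{14}
$$

**Theorem 5.1** *Let $(\hat x,\hat u,\hat y,\hat v)$ be a local minimizer of (9) with the data (13). Suppose that $\hat D$ has full row rank $l+r$ and that at least one of the following conditions is satisfied.*

1. *For each $\gamma\in\mathbb R^m$, system (14) has a solution with $z(0)\in\{0\}\times\{0\}\times\mathbb R^m$ and $\hat Hz(T)=\gamma$.*
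2. *The columns of the matrices $(\hat A-\hat B\hat D^\dagger\hat C)^j\hat B\hat Y$, $0\le j<n+2m$, span $\mathbb R^{n+2m}$.*

*Then $(\hat x,\hat u,\hat y,\hat v)$ is strongly stationary.*

*Proof* By Kalman's criterion [9, Chapter 3], the second condition means that (14) can be steered from $z(0)=0$ to any prescribed $z(T)$. Choosing $z(T)=(0,0,\gamma)$ gives the first condition, which we therefore assume.

The operator $g'_Y$ is surjective: choose $v$ using the rank of $D_v$, then solve an initial value problem for $y$. Thus, a lower level multiplier exists by Lemma 2.1, and it suffices to verify (12). Note that $K_l^\perp=\mathbb R^m\times L_2^m\times\{0\}$. Since $G$ and $g$ are affine and $f$ is a quadratic form,

$$
Q[x,u,y,v]=\bigl(G'[x,u],\ f'_Y(x,u,y,v),\ g'[x,u,y,v]\bigr).
$$

Fix a target $\bigl((a_1,\rho_1),y^*,(a_2,\rho_2,\sigma)\bigr)\in W\times Y^*\times Z$. The mapping

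$$
(\tilde y,\tilde v)\mapsto\bigl(\tilde y(0),\ \dot{\tilde y}-B_y\tilde y-B_v\tilde v,\ \tilde v\bigr)
$$

is an isomorphism of $Y$ onto $\mathbb R^m\times L_2^m\times L_2^l$. The functionals of its first two components form the subspace $(g'_Y)^*[K_l^\perp]$. Working modulo this subspace, we may assume $y^*[\tilde y,\tilde v]=\int_0^Tq^\top\tilde v\,dt$ with $q\in L_2^l$.

We claim that there are $z=(x,y,\vartheta)\in W_{1,2}^{n+2m}$ and $w=(u,v)\in L_2^{k+l}$ with

$$
\begin{gathered}
\dot z=\hat Az+\hat Bw+(\rho_1,\rho_2,0),\qquad \hat Cz+\hat Dw=(-q,\sigma),\\
x(0)=a_1,\qquad y(0)=a_2,\qquad \hat Hz(T)=0.
\end{gathered}\tag{15}
$$

To find them, insert $w=\hat D^\dagger((-q,\sigma)-\hat Cz)$ into the differential equation and solve it with $z(0)=(a_1,a_2,0)$. This fulfills everything except possibly the terminal condition. Let $(z_1,\omega)$ be the solution of (14) provided by the first condition for $\gamma=\hat Hz(T)$, and put $w_1:=\hat Y\omega-\hat D^\dagger\hat Cz_1$. Then $\dot z_1=\hat Az_1+\hat Bw_1$ and $\hat Cz_1+\hat Dw_1=0$. Hence, $(z-z_1,w-w_1)$ solves (15).

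Any solution of (15) satisfies $G'[x,u]=(a_1,\rho_1)$ and $g'[x,u,y,v]=(a_2,\rho_2,\sigma)$. Furthermore, integration by parts gives

$$
\begin{aligned}
&\bigl(f'_Y(x,u,y,v)+(g'_Y)^*[\vartheta(0),\vartheta,0]\bigr)[\tilde y,\tilde v]\\
&\quad=(R_0y(T)+\vartheta(T))^\top\tilde y(T)+\int_0^T\bigl[(Px+R_yy-B_y^\top\vartheta-\dot\vartheta)^\top\tilde y+(R_vv-B_v^\top\vartheta)^\top\tilde v\bigr]\,dt\\
&\quad=\int_0^Tq^\top\tilde v\,dt.
\end{aligned}
$$

Since $(\vartheta(0),\vartheta,0)\in K_l^\perp$, this proves (12), and Theorem 4.1 applies. $\square$

**Remark 5.1** The Pontryagin-type conditions of [7] were not needed above, but they can be read off from (10). Let $F$ be a Bolza functional whose derivative at the minimizer is given by $\nabla F_0$ and the square integrable function $\nabla F_1$. Write

$$
\lambda=(\lambda_0,\vartheta,\lambda_1),\quad \alpha=(\alpha_0,\phi_x),\quad \beta=(-\phi_\vartheta,\beta_1),\quad \nu=(\nu_0,\phi_y,\nu_1).
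$$

We use the du Bois-Reymond lemma in the following form. If square integrable functions $\phi,e$ and vectors $a,b$ satisfy

$$
a^\top h(0)+b^\top h(T)+\int_0^T(\phi^\top\dot h+e^\top h)\,dt=0\qquad\text{for all }h\in W_{1,2},
$$

then $\phi\in W_{1,2}$, $\dot\phi=e$, and $\phi(T)=-b$. Applied to $f'_Y+(g'_Y)^*[\lambda]=0$ and to $F'+Q^*[\alpha,\beta,\nu]=0$ in the state variables, it yields

$$
\begin{aligned}
\dot\vartheta&=P\hat x+R_y\hat y-B_y^\top\vartheta,&\vartheta(T)&=-R_0\hat y(T),\\
\dot\phi_x&=\nabla_xF_1-C_x^\top\phi_x-A_x^\top\phi_y-P^\top\phi_\vartheta,&\phi_x(T)&=-\nabla_xF_0,\\
\dot\phi_y&=\nabla_yF_1-B_y^\top\phi_y-R_y\phi_\vartheta,&\phi_y(T)&=-\nabla_yF_0+R_0\phi_\vartheta(T).
\end{aligned}
$$

The control components of the same two equations are

$$
\begin{aligned}
0&=R_v\hat v-B_v^\top\vartheta+D_v^\top\lambda_1,\\
0&=\nabla_uF_1-C_u^\top\phi_x-A_u^\top\phi_y+D_u^\top\nu_1,\\
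0&=\nabla_vF_1-B_v^\top\phi_y+R_v\beta_1+D_v^\top\nu_1.
\end{aligned}
$$

The first two components of $\mu=-g'_Y[\beta]\in\mathcal T_{K_l}(\hat g)$ vanish. This means

$$
\phi_\vartheta(0)=0,\qquad \dot\phi_\vartheta=B_y\phi_\vartheta-B_v\beta_1.
$$

Finally, put $s:=D_u\hat u+D_v\hat v-\delta\le0$. We have $\lambda_1\ge0$ because $\lambda\in K_l^\circ$. Pointwise inequalities pass from radial cones to their $L_2$-closures. Hence, $(\nu_1)_i\ge0$ a.e. on $\{(\lambda_1)_i=0\}$ and $(D_v\beta_1)_i\ge0$ a.e. on $\{s_i=0\}$. Each of the three vanishing pairings $\langle\hat g,\lambda\rangle$, $\langle\hat g,\nu\rangle$, $\langle\mu,\lambda\rangle$ is therefore a sum of integrals of nonpositive functions. Consequently,

$$
s_i(\lambda_1)_i=s_i(\nu_1)_i=(D_v\beta_1)_i(\lambda_1)_i=0\quad\text{a.e.},\qquad i=1,\dots,r.
$$
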